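# SHARP BOUNDS FOR PATH FOLLOWING ON MONOTONE LCPS WITH THE SMOOTHING GENERALIZED FISCHER-BURMEISTER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For strictly feasible monotone linear complementarity problems of size $n$, we ask how many line segments are needed to halve the smoothing parameter $\mu$ while the residual of the smoothed $p$-norm Fischer-Burmeister equation stays below $\beta\mu$. In the Euclidean norm, with $p>1$ and $\beta>0$ fixed, the worst case is $\Theta(n^{p/(4p-4)})$ for $p\le2$ and $\Theta(\sqrt n)$ for $p\ge2$. More generally, we determine the order in both $n$ and $\beta$ for every $\ell_r$-norm with $2\le r\le\infty$, when $n$ is large and $2^{-cn}\le\beta\le cn^{1/r}$. The lower bound also applies to Newton and trust region continuation methods that keep only their iterates within this tolerance. In general, the upper bound asserts the existence of the segments. For $p\le2$ and $\beta\le1$, it is attained from a suitably centered starting point with one linear system per segment.

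*Mathematics subject classification:* 90C33, 90C60.

*Key words:* Linear complementarity problem, Smoothing method, Generalized Fischer-Burmeister function, Path following, Complexity lower bound.

## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem (LCP) asks for $x\in R^n$ with

$$x\ge0,\qquad s:=Mx+q\ge0,\qquad x^Ts=0. \tag{1.1}$$

We consider problems that are *monotone* ($x^TMx\ge0$ for all $x$) and *strictly feasible* (some $x>0$ has $s>0$). Smoothing methods replace (1.1) by the equation $\Phi_\mu(x)=0$, where

$$\Phi_\mu(x)_i:=\phi_\mu(x_i,s_i),\qquad \phi_\mu(a,b):=\|(a,b,\mu)\|_p-a-b,\qquad p>1,$$

and drive $\mu$ to zero. Wang, Ma and Li [1] built a trust region method on this smoothing of the generalized Fischer-Burmeister function [2]. They tested $p=1.2,2,5,10$ and observed that larger exponents tended to need fewer iterations. Their convergence analysis is asymptotic and does not distinguish between exponents. This raises the question studied here: *how does the work needed to reduce $\mu$ depend on $p$?*

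We pose it for non-interior continuation methods [3, 4]. Fix $r\in[2,\infty]$ and consider the usual neighborhood

$$\mathcal N(\beta):=\{(x,\mu)\in R^n\times R_{++}:\ \|\Phi_\mu(x)\|_r\le\beta\mu\}.$$

Its points need not be feasible. A *$\beta$-route from $\mu_0$ to $\varepsilon$* is a polygonal line in $\mathcal N(\beta)$ that starts at some point with $\mu=\mu_0$ and ends at some point with $\mu=\varepsilon$. We count its segments. If $\beta\ge n^{1/r}$, one segment suffices, because a solution of (1.1) is then admissible for every $\mu$.

The closest earlier work concerns the central path, which is the zero set of $\Phi_\mu$ when $p=2$. Burke and Xu [4] proved global linear convergence in a neighborhood of the above kind. Polynomial bounds were obtained by Xu and Burke [5] with interior iterates, and recently by Dai, Diao, Liu and Zhang [6] for a smoothing Newton method with a different neighborhood. These three papers use the Chen-Harker-Kanzow-Smale function. Lower bounds are known in interior neighborhoods of barrier paths [7, 8, 9]. Counting segments is the approach of [8] and underlies the straight line complexity of [10]. We know of no earlier bound that shows the effect of $p$.

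The answer is expressed by

$$S=S(n,\beta):=\frac{\sqrt n}{\max\{\beta,\sqrt\beta\}}\left(\frac{n^{1/r}}{\beta}\right)^{\gamma/2},\qquad \gamma:=\max\left\{0,\frac{2-p}{p-1}\right\}. \tag{1.2}$$

We prove the following, with constants depending only on $p$.

- If $0<\beta\le n^{1/r}$, every strictly feasible monotone LCP has a $\beta$-route from $\mu_0$ to $\varepsilon$ with at most $\lceil CS\ln(\mu_0/\varepsilon)\rceil$ segments (Theorem 4.1).
- If moreover $\beta\le n^{-\max\{p-2,0\}/r}$, such a route can be computed from a suitably centered point with one linear system per segment (Theorem 3.1).
- If $n$ is large and $2^{-cn}\le\beta\le cn^{1/r}$, some such LCP needs $cS$ segments to halve $\mu$ (Theorem 5.1). This bounds from below the number of iterations of Newton and trust region methods whose iterates stay in the neighborhood (Corollary 5.1).

For $r=2$ and fixed $\beta$, the worst-case cost of a halving is therefore of order $n^{3/2}$ at $p=1.2$, of order $n^{3/4}$ at $p=1.5$, and of order $n^{1/2}$ at every $p\ge2$. The exponent of $n$ grows without bound as $p\downarrow1$.

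Two earlier ideas enter the proofs. The algorithm is analyzed with weighted norms, as in target-following methods [11]. The hard problem uses a folding construction of Klee-Minty type [12], driven by many identical components, in the spirit of the repeated constraints of [7].

Section 2 describes the zero set of $\phi_\mu$ and a truncation of it. Section 3 gives the algorithm. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes.

**NOTATION.** The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$. The vector of ones is $\mathbf 1$, and $1/r=0$ when $r=\infty$. The slack $s$ always belongs to the corresponding $x$; for example, $s'=Mx'+q$.

## 2. Reformulation and Preliminaries

Put $\kappa:=2-2^{1/p}>0$. Part (ii) of the first lemma is a smoothed form of a growth estimate going back to Tseng [13].

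**Lemma 2.1.** *Let $\mu>0$.*

(i) *$\phi_\mu(a,b)$ is convex and positively homogeneous in $(a,b,\mu)$, and increasing in $\mu$. Its partial derivatives in $a$ and $b$ lie in $(-2,0)$, and their sum is at most $-\kappa$.*

(ii) *$\kappa|\min\{a,b\}|\le|\phi_\mu(a,b)|+\mu$.*

(iii) *The Hessian of $\phi_1$ is positive definite on $R^2_{++}$.*

*Proof.* (i) The gradient of the $p$-norm is a unit vector of the dual norm. Its first two components lie in $(-1,1)$ because $\mu>0$, and their sum is at most $2^{1/p}$ by Hölder's inequality. The other claims are immediate.

(ii) Let $m=\min\{a,b\}$. Then $\phi_0(a-m,b-m)=0$, so $|\phi_\mu(a-m,b-m)|\le\mu$. By (i), adding $m$ to both arguments changes $\phi_\mu$ by at least $\kappa|m|$.

(iii) With $P=\|(a,b,1)\|_p$, the Hessian is

$$(p-1)P^{1-2p}\begin{pmatrix}a^{p-2}(b^p+1)&-(ab)^{p-1}\\-(ab)^{p-1}&b^{p-2}(a^p+1)\end{pmatrix}.$$

Its diagonal entries and determinant are positive. □

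We call $(x_i,s_i)/\mu$ the $i$-th *normalized pair*. By homogeneity,

$$\Phi_\mu(x)_i=\mu\,\phi_1(x_i/\mu,\,s_i/\mu). \tag{2.1}$$

When $(x,\mu)$ traverses a segment, each normalized pair moves monotonically along a segment in the plane.

Let $\Gamma$ be the zero set of $\phi_1$, and define

$$G(a,b):=(a+b)^p-a^p-b^p,\qquad H(\zeta):=-\tfrac2p\ln G(e^{\zeta/2},e^{-\zeta/2}),\qquad \sigma:=\frac{|p-2|}{p}<1.$$

**Lemma 2.2.** *The following statements hold.*

(i) *$\Gamma=\{(a,b)\in R^2_{++}:\ln(ab)=H(\ln(a/b))\}$.*

(ii) *$H$ is even and smooth, with $|H'|\le\sigma$ and $|H''|\le C$.*

(iii) *If $(a,b)\in\Gamma$ and $a\ge b$, then $ab\asymp b^{(p-2)/(p-1)}$.*

*Proof.* Since $\|(a,b,1)\|_p>\max\{a,b\}$, a zero of $\phi_1$ has positive coordinates. For such points, $\phi_1=0$ means $G=1$, and (i) follows by homogeneity of $G$.

The function $G$ is positive on $R^2_{++}$ and vanishes on the axes. In each variable it is convex if $p\ge2$ and concave if $p\le2$. Hence $aG_a/G$ and $bG_b/G$ are both at least $1$, or both at most $1$, respectively. Their sum is $p$ by Euler's identity, so each lies between $1$ and $p-1$.

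Put $\psi(t)=G(1,t)$. Since $\psi(t)/t\to p$ as $t\downarrow0$, we have $\psi(t)\asymp t$ on $(0,1]$. On this interval, $t^2|\psi''(t)|\le C(t^2+t^p)\le Ct$. For $\zeta\ge0$ and $t=e^{-\zeta}$,

$$H'=-1+\frac2p\frac{t\psi'}{\psi},\qquad H''=-\frac2p\left[\frac{t\psi'}{\psi}+\frac{t^2\psi''}{\psi}-\Big(\frac{t\psi'}{\psi}\Big)^2\right].$$

As $t\psi'/\psi$ lies between $1$ and $p-1$, this proves (ii). Finally, $1=a^p\psi(b/a)\asymp a^{p-1}b$ gives (iii). □

Put $\theta:=(1-\sigma)/(1+\sigma)$ and $a_0:=(2^p-2)^{-1/p}$. In the coordinates $(\ln a,\ln b)$, the curve $\Gamma$ is the graph of a function on $R$ with slope in $[-1/\theta,-\theta]$. It meets the diagonal at $a=b=a_0$.

For $p<2$, the product $ab$ is unbounded on $\Gamma$. The tolerance $\beta$ allows us to replace the two ends of $\Gamma$ by hyperbolas. Let $0<\beta\le n^{1/r}$ and set

$$\tau:=\min\{1/4,a_0\}\,\beta n^{-1/r}.$$

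Choose $L$ with $(L,\tau)\in\Gamma$, and put $\zeta_0:=\ln(L/\tau)\ge0$. Define

$$\chi(\zeta):=\int_0^\zeta\min\{1,\max\{0,\zeta_0+1-|y|\}\}\,dy,\qquad \hat H:=H\circ\chi,$$

$$\ell(a,b):=\ln(ab)-\hat H(\ln(a/b)),\qquad \hat\Gamma:=\{(a,b)\in R^2_{++}:\ell(a,b)=0\}.$$

**Lemma 2.3.** *Let $K\ge1$, and let $C_K$ denote constants depending only on $p$ and $K$.*

(i) *The curve $\hat\Gamma$ passes through $(a_0,a_0)$ and has the same slope bounds as $\Gamma$. On $\hat\Gamma$ we have $|\phi_1|\le2\tau$.*

(ii) *$\omega_-\le e^{\hat H}\le\omega_+$, where $\omega_+\asymp(n^{1/r}/\beta)^\gamma$ and $\omega_-\asymp\min\{1,\tau^{(p-2)/(p-1)}\}$.*

(iii) *Let $a,b>0$ and $1+u,1+v\in[1/K,K]$. On the segment from $(a,b)$ to $(a(1+u),b(1+v))$, the function $\ell$ differs by at most $C_K(u^2+v^2)$ from its tangent at $(a,b)$, and also from its linear interpolant.*

(iv) *If $|\ell(a,b)|\le K$, then $|\phi_1(a,b)|\le2\tau+C_K\,ab\,|\ell(a,b)|$.*

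*Proof.* The function $\hat H$ is even, $|\hat H'|\le\sigma$, and $\hat H'$ is Lipschitz with constant $C$. In logarithmic coordinates, $\ell$ thus has partial derivatives $1\mp\hat H'\in[1-\sigma,1+\sigma]$ and a Lipschitz gradient. This gives the slope bounds. It also shows that the derivative of $\ell$ along the segment in (iii), parametrized by $[0,1]$, is Lipschitz with constant $C_K(u^2+v^2)$. This proves (iii).

The two curves coincide between $(\tau,L)$ and $(L,\tau)$. For $a>L$, both have second coordinate in $(0,\tau)$, so $|\phi_1|\le2\tau$ on $\hat\Gamma$ by Lemma 2.1(i). The other end is symmetric, and (i) follows.

Since $|\chi|\le\zeta_0+1/2$, each value of $\hat H$ is within $1/2$ of $\ln(ab)$ for some $(a,b)\in\Gamma$ with $\tau\le b\le a_0$. Lemma 2.2(iii) gives (ii).

For (iv), assume $b\le a$ and choose $b^\circ$ with $(a,b^\circ)\in\hat\Gamma$. Then $|\ln(b^\circ/b)|\le|\ell(a,b)|/(1-\sigma)$, so

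$$|\phi_1(a,b)|\le2\tau+2|b-b^\circ|\le2\tau+C_K\,b\,|\ell(a,b)|.$$

Moreover, $2\ln(a/a_0)=\ell(a,a)\ge\ell(a,b)\ge-K$. Hence $b\le C_Kab$. □

From the definitions and Lemma 2.3(ii), we record that

$$2\tau n^{1/r}\le\beta/2,\qquad S\ge1,\qquad n\omega_+\le CS^2\max\{\beta,\beta^2\}. \tag{2.2}$$

**Proposition 2.1.** *For every $\mu>0$, there is a strictly feasible $x$ whose normalized pairs all lie on $\hat\Gamma$.*

*Proof.* For a strictly feasible monotone LCP, the map $x\mapsto(x_is_i)_i$ is a homeomorphism from $\{x:x>0,\ s>0\}$ onto $R^n_{++}$; see [14, Chapter 4]. Denote its inverse by $x(w)$. The continuous map

$$w\mapsto\Big(\mu^2\exp\hat H\big(\ln(x_i(w)/s_i(w))\big)\Big)_i$$

sends the box $[\mu^2\omega_-,\mu^2\omega_+]^n$ into itself. By Brouwer's theorem it has a fixed point $w$, and $x(w)$ is as required. □

## 3. Algorithm

For strictly feasible $x$, define

$$\ell_i(x,\mu):=\ell(x_i/\mu,s_i/\mu),\qquad w_i(x):=\exp\hat H(\ln(x_i/s_i)),\qquad \delta(x,\mu):=\sum_{i=1}^nw_i(x)|\ell_i(x,\mu)|.$$

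Thus $x_is_i/\mu^2=w_ie^{\ell_i}$. The method applies Newton's method to the equations $\ell_i=0$.

**Algorithm 3.1. (A Truncated Path-Following Method)**

**Step 0** Choose $\eta\in(0,1)$, $\mu_0>\varepsilon>0$ and a strictly feasible $x^0$ with $\delta(x^0,\mu_0)\le\eta\beta$. Set $k:=0$.

**Step 1** If $\mu_k=\varepsilon$, stop. Otherwise set $\mu_{k+1}:=\max\{\varepsilon,e^{-\eta/S}\mu_k\}$.

**Step 2** With $h_i:=\hat H'(\ln(x_i^k/s_i^k))$, solve

$$(1-h_i)\frac{\Delta x_i}{x_i^k}+(1+h_i)\frac{(M\Delta x)_i}{s_i^k}=-\ell_i(x^k,\mu_{k+1}),\qquad i=1,\dots,n. \tag{3.1}$$

**Step 3** Set $x^{k+1}:=x^k+\Delta x$, increase $k$ by one, and go to Step 1.

**Remark 1.** Proposition 2.1 shows that a starting point exists for every $\mu_0$. If $M\mathbf 1+q=\mathbf 1$, one may take $x^0=\mathbf 1$ and $\mu_0=1/a_0$.

**Theorem 3.1.** *Let the LCP be monotone and strictly feasible, and let $0<\beta\le n^{-\max\{p-2,0\}/r}$. If $\eta$ is smaller than a constant depending only on $p$, then Algorithm 3.1 is well defined and stops after $\lceil\eta^{-1}S\ln(\mu_0/\varepsilon)\rceil$ iterations. The points $(x^k,\mu_k)$ are the vertices of a $\beta$-route.*

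*Proof.* The assumption gives $\beta\le1$. It also gives $\omega_-\ge c\beta$. This is clear for $p\le2$, and for $p>2$ it follows from $\beta n^{-1/r}\ge\beta^{(p-1)/(p-2)}$. The constants below do not depend on $\eta$.

Suppose that $(x,\mu)=(x^k,\mu_k)$ is strictly feasible and has $\delta(x,\mu)\le\eta\beta$. Write $\ell_i,w_i$ for the values at this point, and $\mu_{k+1}=e^{-t}\mu$. Then $t\le\eta/S\le\eta$ and $\ell_i(x,\mu_{k+1})=\ell_i+2t$. By (2.2),

$$|\ell_i|\le\eta\beta/\omega_-\le C\eta,\qquad t^2n\omega_+\le C\eta^2\beta. \tag{3.2}$$

Let $\Delta x$ solve (3.1), and put $u_i=\Delta x_i/x_i$ and $v_i=(M\Delta x)_i/s_i$. Squaring (3.1) gives

$$\frac{1-h_i}{1+h_i}u_i^2+\frac{1+h_i}{1-h_i}v_i^2+2u_iv_i=\frac{(\ell_i+2t)^2}{1-h_i^2}.$$

Multiply by $x_is_i$ and sum, noting that $\sum_i x_is_iu_iv_i=\Delta x^TM\Delta x\ge0$. The same calculation with zero right-hand side shows that (3.1) is nonsingular. Since $x_is_i/\mu^2\asymp w_i$, we obtain from (3.2)

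$$\Sigma:=\sum_iw_i(u_i^2+v_i^2)\le C\sum_iw_i(\ell_i+2t)^2\le C\eta^2\beta. \tag{3.3}$$

Hence $u_i^2+v_i^2\le\Sigma/\omega_-\le1/4$ for small $\eta$. So $x^{k+1}$ is strictly feasible, and $w_i(x^{k+1})\le Cw_i$. By (3.1) and Lemma 2.3(iii),

$$|\ell_i(x^{k+1},\mu_{k+1})|\le C(u_i^2+v_i^2).$$

Therefore $\delta(x^{k+1},\mu_{k+1})\le C\Sigma\le\eta\beta$, which completes the induction.

Now consider the segment between the two iterates. The coordinates of the $i$-th normalized pair change by the factors $e^t(1+u_i)$ and $e^t(1+v_i)$. Along the segment, their product is at most $Cw_i$, and Lemma 2.3(iii) gives

$$|\ell|\le|\ell_i|+C(u_i^2+v_i^2+t^2)\le C.$$

Apply Lemma 2.3(iv) and (2.1), and use $\|\cdot\|_r\le\|\cdot\|_1$. At every point of the segment, the residual norm divided by the smoothing parameter is at most

$$2\tau n^{1/r}+C\big(\delta(x,\mu)+\Sigma+t^2n\omega_+\big)\le\beta/2+C\eta\beta\le\beta.$$

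The iteration count follows from Step 1. □

## 4. Upper Bound for All Widths

We now remove the extra restriction on $\beta$ in Theorem 3.1. Individual pairs may then change by large factors along one segment, so we estimate chords of $\hat\Gamma$ directly.

For two points $(a,b),(a',b')\in\hat\Gamma$, write

$$U:=\ln(a'/a),\qquad V:=\ln(b'/b),\qquad D:=|a'-a|\,|b'-b|=ab\,|e^U-1|\,|e^V-1|.$$

Lemma 2.3(i) gives

$$UV\le0,\qquad \theta|U|\le|V|\le|U|/\theta. \tag{4.1}$$

**Lemma 4.1.** *On the chord joining these two points, $|\phi_1|\le2\tau+C\min\{D,\sqrt D\}$.*

*Proof.* Assume $a\le a'$, so that $b\ge b'$, and put $m=\min\{a'-a,b-b'\}$. By convexity, $\phi_1\le2\tau$ on the chord. Since $\phi_1$ decreases in each argument, its values on the chord are at least $\phi_1(a',b)$. Comparing $(a',b)$ with each endpoint gives $\phi_1(a',b)\ge-2\tau-2m$. Thus

$$|\phi_1|\le2\tau+2m\le2\tau+2\sqrt D. \tag{4.2}$$

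It remains to prove the estimate with $D$ in place of $\sqrt D$.

*Case 1, $|U|>1$.* Then $|V|\ge\theta$. The largest of $a,b,a',b'$ is at least $a_0$, and it differs from its counterpart by at least $(1-e^{-\theta})a_0$. Hence $m\le CD$, and (4.2) suffices.

*Case 2, $|U|\le1$.* Then $|V|\le1/\theta$. On the chord, the product of the coordinates is at most $Cab$. Lemma 2.3(iii) and (4.1) give $|\ell|\le C|UV|\le C$ there. By Lemma 2.3(iv), $|\phi_1|\le2\tau+Cab|UV|\le2\tau+CD$. □

**Lemma 4.2.** *Let $x$ and $x'$ be points given by Proposition 2.1 for $\mu$ and $\mu'=e^{-t}\mu$, where $0<t\le1$. Let $D_i$ be the quantity $D$ for their $i$-th normalized pairs. Then $\sum_iD_i\le Cn\omega_+t^2$.*

*Proof.* In the above notation for the $i$-th pair, $ab\le\omega_+$ and

$$T_i:=\mu^{-2}(x_i'-x_i)(s_i'-s_i)=ab\,(e^{U-t}-1)(e^{V-t}-1).$$

If $\min\{|U|,|V|\}\le2t$, then (4.1) shows that both $|T_i|$ and $D_i$ are at most $C\omega_+t^2$.

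Otherwise, assume by symmetry that $U>2t$ and $V<-2t$. By convexity, $e^t-1\le(e^U-1)/2$. Therefore

$$e^{U-t}-1\ge\frac{e^U-1}{2e},\qquad 1-e^{V-t}\ge1-e^V,$$

and $T_i\le-D_i/(2e)$.

In both cases, $T_i\le C\omega_+t^2-D_i/(2e)$. Monotonicity gives $\sum_iT_i\ge0$, and the claim follows. □

**Theorem 4.1.** *Let the LCP be monotone and strictly feasible, $0<\beta\le n^{1/r}$ and $\mu_0>\varepsilon>0$. Then there is a $\beta$-route from $\mu_0$ to $\varepsilon$ with at most $\lceil CS\ln(\mu_0/\varepsilon)\rceil$ segments.*

*Proof.* Let $\eta\in(0,1)$. Decrease $\ln\mu$ in equal steps $t\le\eta/S$, and join the corresponding points of Proposition 2.1. For each segment, Lemma 4.2 and (2.2) give

$$\Sigma:=\sum_iD_i\le C\eta^2\max\{\beta,\beta^2\}.$$

As $r\ge2$, the vector with components $\min\{D_i,\sqrt{D_i}\}$ has $r$-norm at most $\min\{\Sigma,\sqrt\Sigma\}$. This is at most $C\eta\beta$: use $\Sigma$ if $\beta\le1$, and $\sqrt\Sigma$ if $\beta\ge1$. By Lemma 4.1 and (2.1), every point of the segment satisfies

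$$\|\Phi_\mu(x)\|_r/\mu\le2\tau n^{1/r}+C\eta\beta\le\beta/2+C\eta\beta.$$

It suffices to take $\eta$ small in terms of $p$. □

## 5. Lower Bound

The hard problem has two parts. A large block of variables has an average approximately proportional to $\mu$. A short chain then folds this average $d$ times, so that its last variable oscillates $2^d$ times while $\mu$ is halved.

Assume that

$$n\ge n_0,\qquad 2^{-c_0n}\le\beta\le c_0n^{1/r}, \tag{5.1}$$

where $c_0$ is small and $n_0$ is large, both in terms of $p$. Put

$$E:=\frac{4\max\{1,\beta\}}{\kappa},\qquad B:=\begin{cases}32\beta n^{-1/r}/\kappa,&p<2,\\ a_0,&p\ge2.\end{cases}$$

For small $c_0$, we have $32\beta n^{-1/r}/\kappa\le B\le a_0$ in both cases. Choose $A\ge B$ with $(A,B)\in\Gamma$. By Lemma 2.2(iii), $AB\asymp(n^{1/r}/\beta)^\gamma$. Let $d$ be the largest integer with

$$4^d\le\frac{\kappa nAB}{2^{12}E^2}. \tag{5.2}$$

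Under (5.1), the right-hand side is at least $c\min\{n_0,c_0^{-2}\}$ and at most $Cn(n2^{c_0n})^\gamma$. We may thus assume $1\le d\le n/6$, so that $N:=n-3d\ge n/2$. Comparing (5.2) with (1.2), we find

$$S\asymp2^d\max\{1,\beta^{-1/2}\}. \tag{5.3}$$

Define the numbers

$$\rho_j:=(2^{d-j+2}-2)E,\qquad m_j:=(7\cdot2^{d-j}-3)E,\qquad \lambda:=\frac{4\rho_0}{NA}.$$

The unknown is $x=(z,u,y^+,y^-)\in R^N\times R^d\times R^d\times R^d$. For $1\le j\le d$, we use the affine expressions

$$\bar z:=\frac1N\sum_{i=1}^Nz_i,\qquad v_0:=\lambda N\Big(\bar z-\frac32A\Big),\qquad v_j:=u_j-\rho_j-E,\qquad f_j:=y_j^+-y_j^-,$$

and we put $f_{d+1}:=0$. The LCP is specified by its complementary pairs:

$$\begin{aligned}
&\big(z_i,\ \ (B/A)z_i+\lambda f_1\big),&&1\le i\le N,\\
&\big(u_j,\ \ \bar u_j:=m_j+f_{j+1}-y_j^+-y_j^-\big),&&1\le j\le d,\\
&\big(y_j^\pm,\ \ u_j\mp v_{j-1}\big),&&1\le j\le d.
\end{aligned} \tag{5.4}$$

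The matrix is skew-symmetric apart from the diagonal block $(B/A)I$ belonging to $z$, so it is monotone. To obtain a strictly feasible point, take $z=\mathbf 1$, choose $u_j>|v_{j-1}|$ successively, and let $y_j^+=y_j^-$ be small and positive.

**Lemma 5.1.** *For problem (5.4), every $(x,\mu)\in\mathcal N(\beta)$ with $\mu\le2$ satisfies*

(i) *$\big|u_j-|v_{j-1}|\big|\le E$ and $|f_j|\le7E(2^{d+1-j}-1)$ for $1\le j\le d$;*

(ii) *$|\bar z-\mu A|\le A/4$.*

*Proof.* (i) By Lemma 2.1(ii), each complementary pair has its minimum in $[-E,E]$. Thus all members of pairs are at least $-E$, and a member exceeding $E$ has a partner that is at most $E$.

We argue downward in $j$, starting from $f_{d+1}=0$. Suppose $|f_{j+1}|\le7E(2^{d-j}-1)$. Then

$$4E\le\bar u_j+y_j^++y_j^-=m_j+f_{j+1}\le(14\cdot2^{d-j}-10)E.$$

Since each of the three summands is at least $-E$, we get

$$|f_j|\le\bar u_j+y_j^++y_j^-+3E\le7E(2^{d+1-j}-1).$$

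One of the three summands exceeds $E$, so one of their partners $u_j$, $u_j-v_{j-1}$, $u_j+v_{j-1}$ is at most $E$. The smallest of these partners is $u_j-|v_{j-1}|$, which therefore lies in $[-E,E]$.

(ii) The function $z\mapsto\phi_\mu(z,Bz/A)$ vanishes at $z=\mu A$. By Lemma 2.1(i) and $B\le A$, its derivative is at most $-\kappa B/A$. Hence

$$\kappa\frac BA|z_i-\mu A|\le|\phi_\mu(z_i,Bz_i/A)|\le|\Phi_\mu(x)_i|+2\lambda|f_1|.$$

The average of $|\Phi_\mu(x)_i|$ over $1\le i\le N$ is at most

$$2\beta N^{-1/r}\le4\beta n^{-1/r}\le\kappa B/8.$$

Also $\lambda\le32E2^d/(nA)$, so (i) and (5.2) give

$$2\lambda|f_1|\le\frac{448E^24^d}{nA}\le\frac{\kappa B}8.$$

Averaging over $i$ proves (ii). □

**Theorem 5.1.** *There are $c_0,n_0>0$, depending only on $p$, with the following property. Whenever (5.1) holds, there is a strictly feasible monotone LCP of size $n$ for which every $\beta$-route from $2$ to $1$ has at least $cS(n,\beta)$ segments.*

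*Proof.* Take problem (5.4). Passing to a part of the route, we may assume $1\le\mu\le2$ throughout.

(a) We claim that, for $0\le j\le d$, the route contains $2^j+1$ successive points at which $v_j$ is alternately at least $\rho_j$ and at most $-\rho_j$.

By Lemma 5.1(ii), $\bar z\ge7A/4$ at the first point and $\bar z\le5A/4$ at the last. Since $\lambda NA/4=\rho_0$, the claim holds for $j=0$. Next, $\rho_{j-1}=2\rho_j+2E$, so Lemma 5.1(i) gives

$$|v_{j-1}|\ge\rho_{j-1}\ \Longrightarrow\ v_j\ge\rho_j,\qquad\quad v_{j-1}=0\ \Longrightarrow\ v_j\le-\rho_j.$$

Between consecutive points selected for $v_{j-1}$, there is a zero of $v_{j-1}$ by continuity. Adding these zeros to the selected points proves the claim for $j$.

(b) Consider the normalized pair $(a,b)=(u_d,\bar u_d)/\mu$. As $u_d=v_d+3E$ and $\rho_d=2E$, part (a) shows that $a$ passes $2^d$ times between values at most $E$ and values at least $2E$. Thus

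$$\tilde a:=\min\{2E,\max\{E,a\}\}$$

has total variation at least $2^dE$ along the route. On each segment $a$ is monotone, so the variation of $\tilde a$ there is at most $E$. There are therefore at least $2^d$ segments. By (5.3), this proves the theorem when $\beta$ exceeds any given positive constant.

(c) Let $\beta\le\beta_0\le1$, so that $E=4/\kappa$. The function $\phi_1$ is strictly decreasing in $b$ and vanishes on $\Gamma$. Hence, for small $\beta_0$ depending only on $p$, the set

$$\mathcal K:=\{(a,b):E\le a\le2E,\ |\phi_1(a,b)|\le\beta_0\}$$

is a compact subset of $R^2_{++}$. By Lemma 2.1(iii), the Hessian of $\phi_1$ is at least $c_1I$ on $\mathcal K$, where $c_1>0$ depends only on $p$.

Along one segment of the route, $(a,b)$ traverses a planar segment on which $|\phi_1|\le\beta$. Its part with $E\le a\le2E$ is a segment in $\mathcal K$, say of length $l$. The mean of $\phi_1$ at the two ends exceeds its value at the midpoint by at least $c_1l^2/8$. Thus $c_1l^2/8\le2\beta$.

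Each segment therefore contributes at most $C\sqrt\beta$ to the variation of $\tilde a$, and at least $c2^d/\sqrt\beta$ segments are needed. Together with (5.3), this completes the proof. □

Continuation methods usually test only their iterates, not the segments between them. Convexity shows that this makes little difference. Call a step $(x,\mu)\to(x',\mu')$ *admissible* if both points lie in $\mathcal N(\beta)$ and either

$$\big\|\Phi_\mu(x)+J\Phi_\mu(x)(x'-x)+(\mu'-\mu)\,\partial_\mu\Phi_\mu(x)\big\|_r\le\beta\mu', \tag{5.5}$$

or $x'=x$ and $\mu'\le\mu$. Here $J$ denotes the Jacobian in $x$.

Condition (5.5) holds for every damped Newton step at fixed $\mu$ from a point of $\mathcal N(\beta)$. For $r=2$, it also holds for every trust region step of the kind used in [1] that has nonnegative predicted reduction, with or without backtracking.

**Corollary 5.1.** *Suppose that (5.1) holds with $2\beta$ in place of $\beta$. Then there is a strictly feasible monotone LCP of size $n$ on which every sequence of admissible steps from $\mu\ge2$ to $\mu\le1$ has at least $cS(n,\beta)$ steps.*

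*Proof.* Consider the point $(1-\alpha)(x,\mu)+\alpha(x',\mu')$ on an admissible step, and put $\mu_\alpha=(1-\alpha)\mu+\alpha\mu'$. By convexity, its residual is componentwise at most $(1-\alpha)\Phi_\mu(x)+\alpha\Phi_{\mu'}(x')$.

Under (5.5), the residual is at least its linearization at $(x,\mu)$. This linearization is the corresponding convex combination of $\Phi_\mu(x)$ and the vector in (5.5). If instead $x'=x$ and $\mu'\le\mu$, the residual is at least $\Phi_{\mu'}(x)$.

All these bounding vectors have norm at most $\beta\mu_\alpha$. Hence the whole step lies in $\mathcal N(2\beta)$. Now apply Theorem 5.1 and $S(n,2\beta)\asymp S(n,\beta)$. □

**Remark 2.** The corollary does not apply to the algorithm of [1] itself. That algorithm chooses $\mu$ so small that $\|\Phi_\mu(x)\|_2>\sqrt n\,\mu$ already at the starting point, which is outside the range (5.1).

## 6. Conclusions

For strictly feasible monotone LCPs and in the range (5.1), the worst-case number of segments needed to halve $\mu$ has exactly the order (1.2). In the Euclidean norm with fixed width, raising $p$ toward $2$ lowers the exponent of $n$, and raising it further does not change that exponent. For $p\le2$ and $\beta\le1$, Algorithm 3.1 attains the optimal order.

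Two points remain open. Our lower bound concerns one halving, so we have not shown that the factor $\ln(\mu_0/\varepsilon)$ is needed over long ranges of $\mu$. Also, outside the range of Theorem 3.1, for example for $p>2$, $r=2$ and fixed $\beta$, we do not know whether a route of optimal order can be computed with one linear system per segment.
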